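# Minimax Reinforcement Learning with ω-Regular Objectives and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many simulator calls are needed to maximise the probability of one ω-regular specification while bounding the risk of violating another? The guarantee of Wagner, Witzman and Ong is exponential in the number of states, needs a feasibility margin, and still permits constraint violation. We determine the minimax answer up to one logarithmic factor. Suppose the objective and constraint have $r$ and $r'$ residual languages, and positive transition probabilities are at least $p_{\min}$. For accuracy $\epsilon$, constraint tolerance $\xi$ and relative margin $\zeta$, the number of samples per state–action pair is

$$\tilde\Theta\left(\frac{|S|^2\,r'^2}{p_{\min}}\Big(\frac r\epsilon+\frac1{\xi+\epsilon\zeta}\Big)^2\right).$$

This covers exact feasibility ($\xi=0$) and instances without a margin ($\zeta=0$). In particular, the size of the objective and the inverse margin contribute additively.

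## 1 Introduction

Safety-critical reinforcement learning (RL) asks an agent to perform well while keeping the chance of unacceptable behaviour small. Constrained Markov decision processes (Altman, 2021) express this through numerical costs. When the requirements concern the order or repetition of events, ω-regular languages (Baier & Katoen, 2008) are a more direct description.

Wagner et al. (a) study RL with a generative model when both objective and constraint are ω-regular. Their main learning result, Theorem 7, contains the factor $p_{\min}^{-2|S|}$ for recurrence specifications. For general specifications, the exponent is further multiplied by the sizes of two automata. The result assumes strict feasibility, and the learnt policy may exceed its risk budget by $\epsilon$.

In this work, we replace that guarantee by a polynomial one and prove a matching lower bound.

| Result | Specifications | Samples per pair | Excess risk |
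|---|---|---|---|
| Wagner et al. (a) | ω-regular | $n_\otimes^3\,p_{\min}^{-2n_\otimes}/(\epsilon\beta\zeta)^2$ | $\epsilon$ |
| Wagner et al. (b) | recurrence | $1/p_{\min}+B/\epsilon^2$ | $\epsilon$ |
| Theorems 6 and 7, $\xi=\epsilon$ | ω-regular | $n^2r^2r'^2/(p_{\min}\epsilon^2)$ | $\epsilon\beta$ |
| Theorems 6 and 7, $\xi=0$ | ω-regular | $n^2r'^2(r+1/\zeta)^2/(p_{\min}\epsilon^2)$ | none |

Table 1: Guarantees up to logarithms. The MDP has $n$ states and its product with the automata has $n_\otimes\ge nrr'$ states. The risk budget is $\beta$, and $B$ bounds the transient time.

**Contributions.**

- We prove a two-scale simulation lemma. The size of the objective affects the error in a policy's risk only through the amount by which that risk exceeds the minimum possible risk (Lemma 5).
- We derive a polynomial PAC guarantee. It gives exact feasibility under a margin, and approximate feasibility without one (Theorem 6).
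- We prove a lower bound that matches in all parameters simultaneously, up to one logarithm. It allows adaptive queries and arbitrary output policies (Theorem 7).

**Related Work.** Some prior information, such as $p_{\min}$, is necessary for PAC learning (Alur et al., 2022; Yang et al., 2022). Perez et al. (2024) use a recurrence time instead.

The closest result is that of Wagner et al. (b). For constrained recurrence they obtain $\tilde O(1/p+B/\epsilon^2)$, where $p$ need only bound transitions inside end components. This is nearly optimal in those parameters, and is preferable to our bound when $B\ll|S|^2/p_{\min}$ is known and additive errors suffice. However, $B$ can be exponential. On a line of states that advances with probability $p_{\min}$ and otherwise restarts, it is at least $p_{\min}^{-(|S|-1)}$.

For scalar rewards, exact feasibility multiplies the minimax rate by the inverse squared margin (Vaswani et al., 2022; Wei et al., 2025). We borrow their devices of shifting the empirical threshold and amplifying errors through a small margin. For factored models, arXiv:2612.09261 uses two sampling precisions by separating the transitions that affect a constraint from those that do not. In our setting every transition may affect both specifications.

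Perturbation bounds in terms of ratios of transition probabilities are due to O'Cinneide (1993) and Solan (2003), and to Chatterjee (2012) for parity objectives. Part 1 of Lemma 5 is a version of these, and is what removes the exponential. Thiede et al. (2015) prove such bounds by differentiating along a segment of kernels, as we do. Bounds of that type alone give the product $rr'/(\epsilon\zeta)$ for exact feasibility. The optimal rate needs the new part 3 of Lemma 5.

## 2 Problem Statement

Let $\mathcal M=(S,A,\mathrm{Act},s_0,P)$ be a finite MDP with labelling $\ell:S\to2^{\mathcal{AP}}$. Policies may be randomised and history-dependent, and include mixtures. For ω-regular languages $L,L'$, define the *value* and *risk* of a policy by

$$J(\pi):=\mathbb P_\pi[\ell(\rho)\in L],\qquad V(\pi):=\mathbb P_\pi[\ell(\rho)\notin L'],$$

where $\rho$ is the run. Given a budget $\beta\in[0,1]$, we consider

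$$\max_\pi J(\pi)\quad\text{s.t.}\quad V(\pi)\le\beta.\tag{C-ω-Regular}$$

Write $J^*$ for the optimum and $U:=\min_\pi V(\pi)$. Both are attained for feasible instances by Lemma 3.

An instance has *margin at least* $\zeta\in[0,1]$ if $U\le(1-\zeta)\beta$. Thus $\zeta=0$ merely asserts feasibility. The margin of Wagner et al. (a) corresponds to $\beta\zeta$. Feasible almost-sure constraints ($\beta=0$), which their assumption excludes, have margin 1 here.

**Definition 1.** A policy is an *$(\epsilon,\xi)$-solution* if $J(\pi)\ge(1-\epsilon)J^*$ and $V(\pi)\le(1+\xi)\beta$. It is a *weak $(\epsilon,\xi)$-solution* if $J(\pi)\ge J^*-\epsilon$ and $V(\pi)\le\beta+\xi$.

Our upper bound produces solutions, while our lower bound applies even to weak solutions. Wagner et al. (a) produce weak $(\epsilon,\epsilon)$-solutions.

**Residuals.** For a finite word $w$, let $w^{-1}L:=\{v\mid wv\in L\}$. Let $R,R'$ be the sets of these *residuals* for $L,L'$, and put $r:=|R|$ and $r':=|R'|$. Every deterministic automaton for $L$ has at least $r$ states. Hence so does the automaton built in Proposition 9 of Wagner et al. (a).

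**Example 2.** Every prefix-independent language has one residual, however large its automaton. In particular, the constrained recurrence problem, where $L$ and $L'$ each ask for infinitely many visits to a set, has $r=r'=1$.

## 3 Planning and Optimal Policies

We adapt the end-component reduction of Etessami et al. (2008) and Forejt et al. (2011) so that it tracks only residuals.

Let $\mathcal X:=S\times R\times R'$ and $x_0:=(s_0,L,L')$. From $x=(s,K,K')$, action $a$ leads to $(s',\ell(s)^{-1}K,\ell(s)^{-1}K')$ with probability $P(s'\mid s,a)$. The *outcome* of a run $\rho$ from $x$ is

$$o=(o_1,o_2):=\big(\mathbf 1_{\{\ell(\rho)\in K\}},\ \mathbf 1_{\{\ell(\rho)\notin K'\}}\big)\in\mathcal O:=\{0,1\}^2.$$

Deleting a finite prefix of a run in $\mathcal X$ does not change its outcome.

Fix deterministic parity automata for $L,L'$ with state sets $Q,Q'$, all states being reachable. Let $L_q$ be the language accepted from $q$. The map $\phi(s,q,q'):=(s,L_q,L'_{q'})$ sends the usual product MDP on $S\times Q\times Q'$ onto $\mathcal X$ and commutes with transitions.

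An *end component* is a closed, strongly connected sub-MDP with at least one action per state. Each end component $E$ of the product has an outcome $o(E)$, shared by all runs that visit exactly its states infinitely often.

**Stopping MDP.** Add the outcomes to $\mathcal X$ as terminal states. For each end component $E$ and each $x\in\phi(E)$, enable an action $\mathrm{STOP}_{o(E)}$ leading to $o(E)$. A *plan* is a deterministic stationary policy of this MDP that terminates almost surely from every state.

To execute a plan in $\mathcal M$, follow it until it selects $\mathrm{STOP}_o$ at some $x$. Then take a fixed $E$ and $y\in E$ with $o(E)=o$ and $\phi(y)=x$. Reset the automata to $y$, and play the actions of $E$ uniformly at random forever. The set of plans and their execution depend only on the support of $P$.

**Lemma 3.** *Plans exist, and the following hold.*

1. *The outcome of an executed plan almost surely equals the terminal it reaches.*
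2. *For each $c:\mathcal O\to\mathbb R$, one plan maximises $\mathbb E[c(o)]$ over all policies from every $x\in\mathcal X$. Its value function $v$, extended by $c$ on $\mathcal O$, satisfies $v(x)\ge\sum_yP(y\mid x,a)v(y)$ for every action of the stopping MDP.*
3. *Every policy has the same value and risk as some mixture of plans.*

**Proposition 4.** *For a known rational instance, infeasibility can be detected, or an optimal mixture of two plans found, in time polynomial in the sizes of the instance and the parity automata.*

## 4 Model-Based Reinforcement Learning Algorithm

The kernel is now unknown, and a simulator returns independent samples from $P(\cdot\mid s,a)$. Positive transition probabilities are at least $p_{\min}$. Each state–action pair has at most $d$ successors, where one may always take $d=|S|$. Hats denote quantities of the empirical model.

> **Algorithm 1** (inputs $N,\beta,\epsilon,\xi$ and the automata)
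>
> 1. Draw $N$ samples for each state–action pair and form the empirical kernel $\widehat P$.
> 2. Build its stopping MDP and compute the minimum risk $\widehat U$.
> 3. Set $\widehat\beta:=\beta-\frac\epsilon4(\beta-\widehat U)+\frac\xi2\beta$.
> 4. Return a mixture of plans $\widehat\pi$ maximising $\widehat J$ subject to $\widehat V\le\widehat\beta$, or report that none exists.

For kernels $P,\widehat P$ with equal support, define

$$\Delta:=\sum_{s\in S}\Delta_s,\qquad \Delta_s:=\max_{a,s':\,P(s'\mid s,a)>0}\frac{|P(s'\mid s,a)-\widehat P(s'\mid s,a)|}{\min\{P(s'\mid s,a),\widehat P(s'\mid s,a)\}}.$$

**Lemma 5 (Two-Scale Simulation).** *Let $P,\widehat P$ have equal support. Put $\lambda:=2rr'\Delta$ and $\lambda':=2r'\Delta$. For every mixture of plans $\pi$:*

1. *$e^{-\lambda}J(\pi)\le\widehat J(\pi)\le e^{\lambda}J(\pi)$.*
2. *$e^{-\lambda'}U\le\widehat U\le e^{\lambda'}U$.*
3. *If $\lambda\le1/5$, then*
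$$|\widehat V(\pi)-V(\pi)|\le2\lambda'\,V(\pi)+2\lambda\,\big(V(\pi)-U\big).$$

*The same holds with the kernels interchanged.*

A plan may use its memory of the objective in every decision, so its risk can be sensitive at the larger scale $\lambda$. Part 3 shows that this scale applies only to the excess $V(\pi)-U$. A small margin demands accurate risk estimates, but it also forces this excess to be small for every feasible policy.

**Theorem 6 (PAC Guarantee).** *Let $\epsilon\in(0,1]$, $\xi\in[0,\epsilon]$ and $\delta\in(0,1)$. Suppose the instance has margin at least $\zeta$, where $\xi+\epsilon\zeta>0$, and put*

$$H:=r'\Big(\frac r\epsilon+\frac1{\xi+\epsilon\zeta}\Big).$$

*If*

$$N\ \ge\ 6\cdot160^2\cdot\frac{H^2\,|S|\,\big(|S|\log(3d|A|)+\log(1/\delta)\big)}{p_{\min}},$$

*then Algorithm 1 returns an $(\epsilon,\xi)$-solution with probability at least $1-\delta$.*

For recurrence, $\tilde O(|S|^2/(p_{\min}\epsilon^2))$ samples per pair therefore give an $(\epsilon,\epsilon)$-solution of every feasible instance. For general specifications, exact feasibility costs only a constant factor more than tolerance $\epsilon$ whenever $\zeta\ge1/r$. For a fixed relative margin, the bound does not depend on $\beta$.

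## 5 Lower Bounds

**Theorem 7.** *There is a universal $c>0$ with the following property. Let $n\ge22$, $k\ge2$ and $r,r'\ge1$ be integers. Let $p_{\min}\in(0,1/6]$, $\epsilon\in(0,2^{-13}]$, $\xi\in[0,\epsilon]$, $\delta\in(0,1/16]$ and $\zeta\in[0,1]$, with $\xi+\epsilon\zeta>0$.*

*There is a family of instances with $n$ states, $k$ actions, $d\le3$, positive probabilities at least $p_{\min}$, at most $r$ and $r'$ residuals, and margin at least $\zeta$. They share their labelling, specifications, budget and support. Any learner returning a weak $(\epsilon,\xi)$-solution with probability at least $1-\delta$ on each of them satisfies:*

1. *If it makes at most $T$ queries, possibly adaptively, then*
$$\frac T{nk}\ge c\,\frac{H^2\,n\,\big(n+\log(1/\delta)\big)}{p_{\min}}.$$
2. *If it draws $N$ samples from each pair, then*
$$N\ge c\,\frac{H^2\,n\,\big(n\log k+\log(1/\delta)\big)}{p_{\min}}.$$

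*For $r=r'=1$, the instances are constrained recurrence problems.*

Algorithm 1 is thus minimax optimal among all learners up to a factor $O(\log(3d|A|))$. For any fixed $d\ge3$, it is optimal up to a constant among learners that sample uniformly.

The hard instances simulate a gambler's ruin problem. The MDP and the two specifications store three digits of the gambler's position, and the constraint forces the agent to announce carries truthfully. Each unknown transition is therefore reused at about $rr'$ positions.

## 6 Concluding Remarks

We determined how the sample complexity of constrained ω-regular RL depends jointly on the MDP, the two specifications, the tolerances and the margin. The specification sizes multiply each other, whereas the inverse margin multiplies only the size of the constraint. We leave open the remaining logarithmic factor, and the exact-feasibility rate for several constraints.

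## References

E. Altman. *Constrained Markov Decision Processes*. Routledge, 2021.

R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.

C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

K. Chatterjee. Robustness of structurally equivalent concurrent parity games. *FoSSaCS*, 2012.

K. Etessami, M. Kwiatkowska, M. Vardi, M. Yannakakis. Multi-objective model checking of Markov decision processes. *LMCS* 4, 2008.

V. Forejt, M. Kwiatkowska, G. Norman, D. Parker, H. Qu. Quantitative multi-objective verification for probabilistic systems. *TACAS*, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5, 2004.

C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

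M. Perez, F. Somenzi, A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*, 2024.

E. Solan. Continuity of the value of competitive Markov decision processes. *J. Theoretical Probability* 16, 2003.

E. Thiede, B. Van Koten, J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.* 36, 2015.

S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

D. Wagner, L. Witzman, L. Ong (a). Constrained reinforcement learning beyond rewards via ω-regular specifications.

D. Wagner, L. Witzman, L. Ong (b). Near-optimal reinforcement learning for constrained recurrence objectives. arXiv:2511.19849.

Y. Wei, X. Li, L. Yang. Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586, 2025.

C. Yang, M. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022.

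*A minimax theory for strictly feasible reinforcement learning in factored CMDPs.* arXiv:2612.09261, 2026.

# Supplementary Materials

## 7 Supplementary Materials for Section 3

We use two standard facts (Baier & Katoen, 2008, Ch. 10). Under any policy, the state–action pairs occurring infinitely often almost surely form an end component. Uniform play inside an end component almost surely visits all its states infinitely often.

*Proof of Lemma 3.* By the first fact, a stopping action is reachable from every state. Choosing actions along shortest paths to a terminal gives a plan.

*Part 1.* After the reset to $y$, the remaining run almost surely has outcome $o(E)$, by the second fact. The automaton states in $y$ accept exactly the residuals recorded in $x$. So this is also the outcome of the whole run.

*Part 2.* Choose a plan $\sigma$ whose value function $v$ maximises $\sum_xv(x)$. Suppose an action $a$ at $x$ violates the stated inequality, and let $\sigma'$ switch to $a$ at $x$. Then $P_{\sigma'}v\ge v$, strictly at $x$.

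A recurrent class of $\sigma'$ inside $\mathcal X$ would have to contain $x$, because $\sigma$ is a plan. The stationary average of $P_{\sigma'}v-v$ on that class would then be both zero and positive. Hence $\sigma'$ is a plan. Its value function is $\lim_tP_{\sigma'}^tv\ge P_{\sigma'}v$, contradicting the choice of $\sigma$.

Consequently, under any policy of $\mathcal M$, the process $v(X_t)$ is a bounded supermartingale, where $X_t\in\mathcal X$ is the current state. Lift the run to the product, and let $E$ be its limiting end component. Eventually $X_t\in\phi(E)$, where $\mathrm{STOP}_{o(E)}$ is enabled and so $v(X_t)\ge c(o(E))$. Fatou's lemma gives $\mathbb E[c(o)]\le v(X_0)$.

*Part 3.* By part 2, no linear functional separates the outcome distribution of a policy from the convex hull of those of the finitely many plans. □

*Proof of Proposition 4.* Language equivalence of states of deterministic parity automata is decidable in polynomial time, which yields $\phi$. To find the stopping actions, consider each pair of priorities. Delete the product states with a more significant priority in either coordinate, and keep the maximal end components containing both chosen priorities.

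Consider the polyhedron $Z$ of flows $z\ge0$ with

$$\sum_az(x,a)=\mathbf 1_{\{x=x_0\}}+\sum_{x',a}z(x',a)P(x\mid x',a)\qquad(x\in\mathcal X).$$

It contains the occupancy measure of every plan. Value and risk are linear in the flow through stopping actions.

At a vertex, let $W$ be the set of states with positive flow. The columns in use are independent and supported on $W$, so exactly one action is used at each state of $W$. The resulting square system is invertible, so these actions terminate almost surely from $W$. Completing them by any plan outside $W$ gives a plan with this occupancy measure.

Summing the equations shows that recession directions of $Z$ carry no stopping flow. After adding the risk inequality, a basic optimal solution lies on a face of $Z$ of dimension at most one. The at most two vertices of that face give the mixture. □

## 8 Supplementary Materials for Section 4

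### 8.1 Variation on Level Sets

Fix a plan, with transition matrix $M$ and termination time $\tau$. Let $G(x)<\infty$ be the expected number of visits to $x\in\mathcal X$ from $x_0$. For $f:\mathcal X\cup\mathcal O\to\mathbb R$, define

$$\Gamma_f(x):=G(x)\sum_yM(x,y)\,|f(y)-f(x)|.$$

The next lemma uses the convexity argument behind Doob's upcrossing inequality. Its bound does not grow with the size of the level set.

**Lemma 8.** *Let $f\ge0$, and suppose $f$ is constant on $C\subseteq\mathcal X$.*

1. *If $Mf\le f$ on $\mathcal X$, then $\sum_{x\in C}\Gamma_f(x)\le2f(x_0)$.*
2. *If $Mf\ge f$ on $\mathcal X$, then $\sum_{x\in C}\Gamma_f(x)\le2\,\mathbb E[f(X_\tau)]$.*

*Proof.* Let $c\ge0$ be the constant. For every function $\psi$, telescoping gives

$$\sum_{x\in\mathcal X}G(x)(M\psi-\psi)(x)=\mathbb E[\psi(X_\tau)]-\psi(x_0).\tag{1}$$

For part 1, take $\psi:=\min\{f,c\}$. Then $M\psi\le\psi$ everywhere. For $x\in C$, using $Mf(x)\le c$,

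$$(\psi-M\psi)(x)=\sum_yM(x,y)(c-f(y))_+\ge\tfrac12\sum_yM(x,y)|f(y)-c|.$$

Apply (1), noting that $\psi(x_0)-\mathbb E[\psi(X_\tau)]\le f(x_0)$.

For part 2, take $\psi:=(f-c)_+$. Then $M\psi\ge\psi$ everywhere. For $x\in C$, using $Mf(x)\ge c$,

$$(M\psi-\psi)(x)=\sum_yM(x,y)(f(y)-c)_+\ge\tfrac12\sum_yM(x,y)|f(y)-c|.$$

The right side of (1) is now at most $\mathbb E[f(X_\tau)]$. □

### 8.2 Proof of Lemma 5

Let $P_t:=(1-t)P+t\widehat P$ for $t\in[0,1]$. All these kernels have the same plans. Subscripts $t$ refer to $P_t$, and dots denote derivatives in $t$.

**Derivative bound.** Fix a plan and let $h_t(x)$ be its value or its risk from $x$. Differentiating $h_t=M_th_t$, with terminal values fixed, gives

$$\dot h_t(x_0)=\sum_xG_t(x)\sum_y\dot M(x,y)\big(h_t(y)-h_t(x)\big).$$

Here we used that the rows of $\dot M$ sum to zero. If $x$ lies over $s\in S$, then $|\dot M(x,y)|\le\Delta_sM_t(x,y)$. Hence, computing $\Gamma$ under $P_t$,

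$$|\dot h_t(x_0)|\le\sum_s\Delta_s\sum_{K\in R,\,K'\in R'}\Gamma_{h_t}(s,K,K').\tag{2}$$

Lemma 8(1), applied to singletons, bounds each $\Gamma$ term by $2h_t(x_0)$. Thus

$$|\dot J_t|\le\lambda J_t,\qquad|\dot V_t|\le\lambda V_t.\tag{3}$$

These inequalities pass to mixtures. Integrating the first proves part 1.

**Splitting the risk.** Let $g_t$ be the plan's risk function. Let $u_t(x)$ be the minimum risk from $x$ over all policies, and put $u_t(o):=o_2$. By Lemma 3(2) with $c(o)=-o_2$, we have $M_tu_t\ge u_t$. Therefore $f_t:=g_t-u_t$ satisfies $f_t\ge0$ and $M_tf_t\le f_t$. Moreover, $\Gamma_{g_t}\le\Gamma_{u_t}+\Gamma_{f_t}$.

The number $u_t(s,K,K')$ is the least probability of violating $K'$ from $s$, so it does not depend on $K$. We may therefore apply Lemma 8(2) to the whole set $\{s\}\times R\times\{K'\}$:

$$\sum_{K\in R}\Gamma_{u_t}(s,K,K')\le2\,\mathbb E[u_t(X_\tau)]=2V_t.$$

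Lemma 8(1) gives $\Gamma_{f_t}(x)\le2(V_t-U_t)$ for each $x$. Substituting both bounds into (2),

$$|\dot V_t|\le\lambda'V_t+\lambda(V_t-U_t).\tag{4}$$

This also passes to mixtures.

**Minimum risk.** The function $U_t$ is a minimum of finitely many smooth functions, one per plan, and so is Lipschitz. At an interior point of differentiability, its derivative equals that of a minimising plan. For such a plan, (4) gives $|\dot U_t|\le\lambda'U_t$. Integrating proves part 2.

**Excess risk.** Let $W_t:=V_t-U_t$. By (3), $V_t\le e^\lambda V_0$. Since $U_t\le V_t$, almost everywhere

$$\dot W_t\le2\lambda'e^\lambda V_0+\lambda W_t.$$

Grönwall's inequality yields $W_t\le e^\lambda(W_0+2\lambda'e^\lambda V_0)$. Integrating (4),

$$|V_1-V_0|\le\lambda'\big(e^\lambda+2\lambda e^{2\lambda}\big)V_0+\lambda e^\lambda W_0.$$

For $\lambda\le1/5$ we have $e^\lambda+2\lambda e^{2\lambda}<2$, which proves part 3. Finally, $\Delta$ is symmetric in the two kernels. □

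### 8.3 Proof of Theorem 6

**Lemma 9.** *For $N$ as in Theorem 6, with probability at least $1-\delta$ the supports of $P$ and $\widehat P$ agree and $\Delta\le1/(80H)$.*

*Proof.* For a transition of positive probability, let $Y:=\min\{1,|\widehat P/P-1|\}$. The multiplicative Chernoff bound gives $\mathbb P[Y\ge t]\le2e^{-Np_{\min}t^2/3}$ for all $t\ge0$. Hence

$$\mathbb E\big[e^{Np_{\min}Y^2/6}\big]\le1+\int_1^\infty2x^{-2}\,dx=3.$$

Let $Y_s$ be the maximum of $Y$ over the transitions from $s$. The corresponding expectation is at most $3d|A|$, and the $Y_s$ are independent. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_sY_s^2\le\frac{6\big(|S|\log(3d|A|)+\log(1/\delta)\big)}{Np_{\min}}.$$

Cauchy–Schwarz now gives $\sum_sY_s\le1/(160H)<1/2$. So $\widehat P\ge P/2$, the supports agree, and $\Delta_s\le2Y_s$. □

*Proof of Theorem 6.* The algorithm does not use $\zeta$, and increasing $\zeta$ decreases $H$. We may thus assume $U=(1-\zeta)\beta$. Work on the event of Lemma 9, and put $\kappa:=\xi+\epsilon\zeta\le2$ and $\gamma:=\kappa/40$. Then

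$$\lambda\le\epsilon/40,\qquad\max\{\lambda',\ \lambda\zeta,\ \lambda\kappa\}\le\gamma.$$

By Lemma 5(2), $|\widehat U-U|\le2\gamma\beta$. Therefore

$$\Big|\widehat\beta-\beta\Big(1-\frac{\epsilon\zeta}4+\frac\xi2\Big)\Big|\le\frac{\gamma\beta}2.\tag{5}$$

*Value.* By Lemma 3, there are mixtures of plans $\pi^*$ and $\pi_{\rm safe}$ that are optimal and of minimum risk, respectively. Let $\pi^\circ:=(1-\frac\epsilon2)\pi^*+\frac\epsilon2\pi_{\rm safe}$. Then $V(\pi^\circ)\le\beta(1-\epsilon\zeta/2)$ and $V(\pi^\circ)-U\le\zeta\beta$. By Lemma 5(3),

$$\widehat V(\pi^\circ)\le\beta(1-\epsilon\zeta/2+4\gamma)\le\widehat\beta.$$

The last step uses (5) and $\epsilon\zeta/4+\xi/2\ge10\gamma$. So the empirical problem is feasible, and Lemma 5(1) gives

$$J(\widehat\pi)\ge e^{-\lambda}\widehat J(\widehat\pi)\ge e^{-\lambda}\widehat J(\pi^\circ)\ge e^{-2\lambda}\Big(1-\frac\epsilon2\Big)J^*\ge(1-\epsilon)J^*.$$

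*Risk.* By (5), $\widehat V(\widehat\pi)\le\widehat\beta\le2\beta$ and

$$\widehat V(\widehat\pi)-\widehat U\le\beta(\zeta+\xi/2+5\gamma/2)\le\beta(\zeta+\kappa).$$

Lemma 5(3), with the kernels interchanged, yields

$$V(\widehat\pi)\le\widehat\beta+4\lambda'\beta+2\lambda(\zeta+\kappa)\beta\le\beta\Big(1-\frac{\epsilon\zeta}4+\frac\xi2+\frac{17\gamma}2\Big).$$

Since $17\gamma/2\le(\xi+\epsilon\zeta)/4$, this is at most $(1+\xi)\beta$. □

## 9 Supplementary Materials for Section 5

Write $p:=p_{\min}$ and $A=\{1,\dots,k\}$. Let $m:=\lfloor(n-6)/2\rfloor$, so that $m\ge\max\{8,n/3\}$. Instances are indexed by $\theta\in A^{\mathbb Z_m}$. Action $a$ is *right* in class $i\in\mathbb Z_m$ if $a=\theta_i$, and *wrong* otherwise.

### 9.1 A Ruin Game

Let $D$ be a positive multiple of $m$, and let $0<\alpha\le1/(32D)$. A position $z\in\mathbb Z$ starts at 0, and in each round the player picks an action. With probability $1-4p$ nothing happens. Otherwise the position *moves* by $\pm1$.

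A move goes up with probability $1/2$ if the action is right in class $z\bmod m$, and with probability $(1-\alpha)/2$ otherwise. The game ends at $\pm D$ and is won at $D$.

For distributions $w=(w_i)_{i\in\mathbb Z_m}$ on $A$, put $\mathrm{score}(w,\theta):=\frac1m\sum_iw_i(\theta_i)$.

**Lemma 10.** *Every randomised history-dependent strategy determines a tuple $w$, independently of $\theta$, such that*

$$\mathbb P_\theta[\mathrm{win}]\ge\frac12-\frac{\alpha D}{32}\quad\Longrightarrow\quad\mathrm{score}(w,\theta)\ge\frac78.$$

*Proof.* Let $\mathbb P_0$ be the law of play when all moves are fair, and let $\tau$ count the moves. Under $\mathbb P_0$ the moves form a simple random walk. Thus $\mathbb E_0\tau=D^2$ and $\mathbb E_0\tau^2=(5D^4-2D^2)/3\le2D^4$. The expected number of moves from $z$ is $D-|z|$, which sums to $D^2/m$ over each class. Hence

$$w_i(a):=\frac m{D^2}\,\mathbb E_0[\text{number of moves from class $i$ under action $a$}]$$

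defines distributions. If $b$ counts moves under wrong actions, then $\mathbb E_0b=D^2(1-\mathrm{score}(w,\theta))$.

Let $\Phi:=d\mathbb P_\theta/d\mathbb P_0$ on completed plays. Both laws terminate in finite expected time, so $\mathbb E_0\Phi=1$ and

$$\mathbb E_0[-\log\Phi]=-\tfrac12\log(1-\alpha^2)\,\mathbb E_0b\le\alpha^2D^2.$$

Using $(1-x)_+^2\le2(x-1-\log x)$ and Cauchy–Schwarz,

$$\mathbb E_0b-\mathbb E_\theta b\le\mathbb E_0[\tau(1-\Phi)_+]\le\sqrt{2D^4}\sqrt{2\alpha^2D^2}\le D^2/16.$$

Optional stopping gives $D(2\mathbb P_\theta[\mathrm{win}]-1)=-\alpha\,\mathbb E_\theta b$. The hypothesis therefore implies $\mathbb E_\theta b\le D^2/16$. Hence $\mathbb E_0b\le D^2/8$. □

### 9.2 The Cost of Finding the Right Actions

A *query* $(i,a)$ returns the result (nothing, up or down) of one round with action $a$ in class $i$. The Kullback–Leibler divergence between right and wrong answers, in either direction, is at most $\iota:=4p\alpha^2$. We use changes of measure as in bandit lower bounds (Mannor & Tsitsiklis, 2004).

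**Lemma 11.** *Suppose a learner makes at most $T$ queries and, for every $\theta$, outputs $w$ of score at least $7/8$ with probability at least $1-\delta$. Then*

$$\iota T/k\ge\max\Big\{\tfrac12\log(1/\delta),\ \tfrac m{128}\Big\}.$$

*If it queries each $(i,a)$ at most $N'$ times, then also $\iota mN'\ge\frac m{10}\log k$.*

*Proof.* Let $\mathbb P$ be the joint law of a uniform $\theta$ and the learner's transcript. Let $\mathbb Q$ be the law when every query is instead answered as wrong.

Under $\mathbb Q$, the transcript is independent of $\theta$. Given $w$, the variables $w_i(\theta_i)\in[0,1]$ are independent with mean $1/k$. Write $\mathrm{kl}$ for the binary divergence. Hoeffding's (1963) inequality gives

$$\mathbb Q[\mathrm{score}\ge7/8]\le e^{-m\,\mathrm{kl}(7/8,\,1/k)}\le k^{-m/4}\le1/4,$$

because $\mathrm{kl}(7/8,1/k)\ge\frac78\log k-0.38\ge\frac14\log k$.

Under $\mathbb Q$, the expected number of queries of the form $(i,\theta_i)$ is at most $T/k$. The chain rule, data processing and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ now give

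$$\iota T/k\ge\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$

Under the additional hypothesis, they likewise give

$$\iota mN'\ge\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac{15}{16}\cdot\tfrac m4\log k-\log2\ge\tfrac m{10}\log k.$$

It remains to prove $\iota T/k\ge m/128$. Let $T_i$ count the queries in class $i$, and let $T_0:=16T/m$. At most $m/16$ classes have $T_i>T_0$. So for some $i$,

$$\mathbb E_{\mathbb P}\big[w_i(\theta_i)\mathbf 1_{\{T_i\le T_0\}}\big]\ge\tfrac78\cdot\tfrac{15}{16}-\tfrac1{16}\ge\tfrac34.$$

Abort the learner just before it exceeds $T_0$ queries in class $i$. This leaves the displayed variable unchanged. Let $\mathbb P_i$ be the resulting law, and $\mathbb Q_i$ the corresponding law when all class-$i$ queries are answered as wrong.

Under $\mathbb Q_i$, the transcript is independent of $\theta_i$. The expectation above is then at most $1/k\le1/2$, and $\mathrm{KL}(\mathbb Q_i\|\mathbb P_i)\le\iota T_0/k$. Pinsker's inequality gives $\iota T_0/k\ge1/8$, as required. □

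### 9.3 Encoding the Game

For integers $j,j'\ge1$, define an MDP $\mathcal G_\theta(j,j')$ with $2m+3$ states.

- The *walk states* are $y\in\{-m+1,\dots,m-1\}$, with initial state 0. They evolve as in the game, using class $y\bmod m$. A move to $\pm m$ enters the *tick* state $\mathsf t_\pm$.
- From $\mathsf t_\pm$, action 1 leads to the *carry* state $\mathsf c_\pm$, and the other actions lead to 0. If $j'=1$, all actions lead to $\mathsf c_\pm$.
- Carry states lead to 0. If $j=1$, they are absorbing instead.

Ticks and carries are labelled by their own propositions. We use two languages.

- $\mathrm{Win}_j$, for $j\ge2$, requires the signed count of carries to reach $j$ before $-j$. It has at most $2j+1$ residuals. $\mathrm{Win}_1$ requires infinitely many $\mathsf c_+$.
- $\mathrm{Carry}_{j'}$, for $j'\ge2$, keeps a signed count of ticks, reset to 0 on reaching $\pm j'$. A tick must be immediately followed by a carry exactly when it causes a reset. $\mathrm{Carry}_1$ contains every word.

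An automaton for $\mathrm{Carry}_{j'}$ stores the counter and whether a carry is currently forbidden. It has one further state for a required carry and one for failure. So this language has at most $4j'$ residuals.

**Lemma 12.** *Let $D=mjj'$. Some policy of $\mathcal G_\theta(j,j')$ satisfies $\mathrm{Carry}_{j'}$ surely and $\mathrm{Win}_j$ with probability $1/2$. Every policy determines, independently of $\theta$, a game strategy that wins with probability at least $\mathbb P[\mathrm{Win}_j\cap\mathrm{Carry}_{j'}]$.*

*Proof.* Define the position as $m$ times the signed total of ticks, plus the walk state (taken as 0 at ticks and carries). It is congruent to the walk state modulo $m$, so it evolves as in the game.

A tick occurs exactly when the position has changed by $m$ since the previous tick or the start. On a run in $\mathrm{Carry}_{j'}$, a carry occurs exactly when it has changed by $mj'$ since the previous carry or the start. Such a run therefore satisfies $\mathrm{Win}_j$ exactly when the position reaches $D$ before $-D$.

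For the first claim, play right actions and obey the carry rule. For the second, simulate the policy, inserting the tick and carry steps. If it breaks the carry rule, play action 1 for the rest of the game. □

### 9.4 Proof of Theorem 7

Let $\kappa:=\xi+\epsilon\zeta$ and $\nu(t):=\max\{1,\lfloor t/4\rfloor\}\ge t/8$. Both $\mathrm{Win}_{\nu(t)}$ and $\mathrm{Carry}_{\nu(t)}$ have at most $t$ residuals.

In each of two cases we choose $D$ and $\eta\le2^{-10}$, and set $\alpha:=32\eta/D\le1/(32D)$. We show that every weak solution yields a strategy winning with probability at least $1/2-\eta$. Instances are padded to $n$ states with unreachable absorbing states.

**Case 1: $r/\epsilon\ge1/(2\kappa)$.** Use $\mathcal G_\theta(\nu(r),\nu(r'))$ with objective $\mathrm{Win}_{\nu(r)}$, constraint $\mathrm{Carry}_{\nu(r')}$ and budget $\beta:=\epsilon$. By Lemma 12, the margin is 1 and $J^*\ge1/2$.

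A weak solution satisfies both languages with probability at least $1/2-\epsilon-(\epsilon+\xi)\ge1/2-3\epsilon$. So we take

$$D=m\,\nu(r)\,\nu(r'),\qquad\eta=3\epsilon.$$

**Case 2: $r/\epsilon<1/(2\kappa)$.** Here $\zeta<1/2$. Put $\beta:=1/(2(1+\zeta))$. Take $\mathcal G_\theta(\nu(r'),1)$ and label all its states with an extra proposition $\mathsf g$.

Add a new initial state and two absorbing states labelled only $\mathsf c_+$ and $\mathsf c_-$, respectively. At the initial state, action 1 enters $\mathcal G_\theta$. Every other action leads to the negative sink with probability $(1-\zeta)\beta\in[1/6,1/2]$, and otherwise to the positive sink.

The objective is to see $\mathsf g$ infinitely often, and the constraint is $\mathrm{Win}_{\nu(r')}$. Declining to enter witnesses margin $\zeta$. Entering and playing right actions has risk $1/2=(1+\zeta)\beta$. The equal mixture of the two is feasible, so $J^*\ge1/2$.

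A weak solution therefore enters with probability $\mu\ge1/2-\epsilon\ge1/4$. Write its risk conditional on entering as $1/2+e$. Its constraint guarantee reads

$$(1-\mu)(1-\zeta)\beta+\mu\big((1+\zeta)\beta+e\big)\le\beta+\xi.$$

Thus $\mu e\le\xi+\zeta\beta(1-2\mu)\le\kappa$, and $e\le4\kappa$. We apply Lemma 12 to the policy conditioned on entering, and take

$$D=m\,\nu(r'),\qquad\eta=4\kappa\le8\epsilon.$$

**Counting queries.** In both cases $d\le3$, all positive probabilities are at least $p$, and the support is independent of $\theta$. When $r=r'=1$, both specifications are recurrence properties.

In Case 1 we have $H\le3rr'/\epsilon$, and in Case 2 we have $H\le3r'/(2\kappa)$. Either way, $D/\eta\ge c_1nH$ for a universal $c_1>0$. Hence

$$\iota=\frac{4096\,p\,\eta^2}{D^2}\le\frac{4096\,p}{c_1^2\,n^2H^2}.\tag{6}$$

By Lemma 10, a weak solution determines a tuple of score at least $7/8$. A simulator call at walk state $y$ is a query in class $y\bmod m$, and all other calls are independent of $\theta$. Lemma 11 and (6), with $m\ge n/3$, prove part 1.

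Each class contains at most two walk states. Drawing $N$ samples per pair therefore makes at most $2N$ queries of each $(i,a)$, and at most $2mkN$ in total. Lemma 11 gives

$$2\iota mN\ge\max\Big\{\tfrac m{10}\log k,\ \tfrac12\log(1/\delta)\Big\}.$$

Together with (6) and $n/3\le m\le n$, this proves part 2. □
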